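\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\br}{\bm{r}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Eopt}{\mathcal{E}^{\star}}
\newcommand{\Ebest}{\mathcal{E}^{\textup{best}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
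\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Optimal Fusion for Federated Decision Making\\ under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server pools the beliefs of $K$ agents whose observations have known marginal distributions and an unknown dependence. We determine how it should pool them. The answer is a layered geometric average: each log-likelihood ratio is restricted to the levels of evidence at which its agent is the most reliable, and the results are added. For any finite set of hypotheses, this rule attains the minimax error exponent among all strategies, including those that see the raw data. For two hypotheses, we find the minimax error probability exactly at every time, and the layered rule attains it up to a factor tending to one. Arithmetic and geometric averaging can lose a factor $K/4$ in the exponent, whatever their weights. We also find the limits of a server that knows nothing about the likelihoods. It can guarantee one half of the exponent of the best agent and a fraction $(4+o(1))/K$ of the minimax exponent. Neither constant can be improved, and a single self-tuned arithmetic average attains both.
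\end{abstract}

\section{Introduction and Related Work}

In federated decision making, agents that watch the same phenomenon send their beliefs to a server and keep their data. Their observations are usually dependent, since cameras have overlapping views and radios suffer from the same interference. This dependence is hard to model because the data are never brought together. Social learning \cite{jadbabaie,lalitha} therefore works with the marginal likelihoods alone, and pools the beliefs by \emph{arithmetic} averaging (AA) or \emph{geometric} averaging (GA). Kayaalp et al.\ found the decay rates of the beliefs under both rules \cite{aaga}. They then proved asymptotic normality in the federated setting, and asked which rule has the smaller error probability \cite{source}. Scala et al.\ \cite{scala} have since shown that decay rates of beliefs can be inflated at will, so that strategies should be compared by their errors.

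For independent agents, the optimal performance is well understood. Suitably weighted GA attains the centralized exponent \cite{huangwang}, and the best decentralized error probability is known up to a factor $1+o(1)$ \cite{carpentiero}. Dependence is a classical obstacle. Even when the joint law is known, optimal quantizer design is NP-hard \cite{athans}, and likelihood-ratio thresholds can be suboptimal \cite{willett}. The minimax theory of decentralized detection \cite{veeravalli,gul}, which builds on Huber's clipped test \cite{huber}, allows uncertain marginals but keeps the agents independent. The dependent case is listed as open in \cite{gul}.

The closest work is by de Oliveira, Ishii and Lin \cite{oliveira}, who study a single decision based on sources with unknown correlation. For two states, they show that the worst case is the least informative experiment that dominates all the sources, known as the Blackwell supremum \cite{bertschinger}. They also show that each comparison between neighboring actions should be left to the source that is best at it. We borrow both ideas. On finite alphabets, the \emph{value} of our minimax exponent also follows by combining the first idea with the Chernoff theorem for convex classes \cite{brandao}. That route yields a test defined by an optimization over joint laws, and gives neither a rule for pooling beliefs nor the error probability beyond its exponent.

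This paper takes up the question behind the comparison in \cite{source}: among \emph{all} fusion strategies, which is best when the dependence is unknown? Theorem~\ref{thm:main} answers it for a server that is told the marginal reliability of each agent. The optimal rule is explicit, is a sum of locally computable terms, and needs no moment conditions. For a single binary decision it is optimal to ignore all agents but one \cite{oliveira}. With streaming data, we find that cooperation can multiply the exponent by a factor of order $K$. Theorem~\ref{thm:free} gives sharp guarantees for a server that, as in \cite{source}, is told nothing.

\medskip
\noindent\textbf{Notation.} Boldface marks random quantities, and $\propto$ denotes equality up to normalization. We write $\ind\{\cdot\}$ for an indicator and $y_+=\max\{y,0\}$. The relation $a_i\asymp b_i$ means that $a_i/b_i$ stays bounded away from $0$ and $\infty$. Under $\Pr_P$ and $\E_P$, the samples are i.i.d.\ with law $P$.

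\section{Federated Decision Making}

There are $K$ agents and a set of hypotheses $\Theta=\{1,\dots,H\}$. At time $i$, agent $k$ observes $\bxi_{k,i}$, which takes values in a standard Borel space and has likelihood $L_k(\cdot|\theta)$. We call the collection of these marginal likelihoods the \emph{model}. The vectors $\bxi_i=(\bxi_{1,i},\dots,\bxi_{K,i})$ are i.i.d.\ over time. Under $\theta$, their law is an unknown member of
\begin{equation}
\cC(\theta)\triangleq\{P:\ \text{the $k$th marginal of $P$ is $L_k(\cdot|\theta)$ for every $k$}\}.
\end{equation}
We call such a law a \emph{coupling}.

\begin{assumption}[\textbf{Common support and identifiability}]\label{as:main}
For all $\theta\ne\theta'$, the laws $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta')$ are mutually absolutely continuous for every $k$, and they differ for at least one $k$.
\end{assumption}

In the protocol of \cite{source}, the server broadcasts a belief $\bmu_{i-1}$, and agent $k$ replies with $\bpsi_{k,i}(\theta)\propto L_k(\bxi_{k,i}|\theta)\bmu_{i-1}(\theta)$. For a probability vector $\pi$ of weights, the two standard rules are
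\begin{equation}
\bmu_i(\theta)=\sum_k\pi_k\bpsi_{k,i}(\theta)\quad\text{(AA)},\qquad
\bmu_i(\theta)\propto\prod_k\bpsi_{k,i}(\theta)^{\pi_k}\quad\text{(GA)}.
\end{equation}
We start both from the uniform belief and let them select the hypothesis with the largest belief, breaking ties uniformly at random. When the broadcast belief is positive, the replies reveal exactly the ratios
\begin{equation}\label{eq:ratios}
\br_{k,i}^{\theta\theta'}\triangleq\frac{L_k(\bxi_{k,i}|\theta')}{L_k(\bxi_{k,i}|\theta)}
=\frac{\bpsi_{k,i}(\theta')\,\bmu_{i-1}(\theta)}{\bpsi_{k,i}(\theta)\,\bmu_{i-1}(\theta')},
\qquad \bx_{k,i}^{\theta\theta'}\triangleq\log\br_{k,i}^{\theta\theta'}.
\end{equation}

A \emph{strategy} $\delta$ is any sequence of possibly randomized decisions $\hth_i$ based on $\bxi_1,\dots,\bxi_i$. Its worst-case error probability and error exponent are
\begin{equation}
p_i(\delta)\triangleq\frac1H\sum_{\theta}\sup_{P\in\cC(\theta)}\Pr_P(\hth_i\ne\theta),
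\qquad \cE(\delta)\triangleq\liminf_{i\to\infty}-\frac1i\log p_i(\delta).
\end{equation}
The minimax error probability is $p_i^\star\triangleq\inf_\delta p_i(\delta)$. This infimum includes centralized strategies that know the model and read all the raw data.

\begin{example}[\textbf{Complementary spectrum sensors}]\label{ex:sensors}
Two kinds of sensors test whether a band is idle or busy. The first fires with probability $0.01$ on an idle band and $0.5$ on a busy one. The second fires with probabilities $0.5$ and $0.99$. The first is thus convincing when it fires, and the second when it stays silent. Shared interference may couple their outputs in any way. One would like to listen to each sensor only where it is convincing. \qed
\end{example}

\section{Minimax Optimality of Layered Geometric Averaging}

Fix an ordered pair $(\theta,\theta')$. We omit the pair and the time index when they are clear. The \emph{risk curve} of agent $k$ and the lower envelope of these curves are
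\begin{equation}
b_k(t)\triangleq\int\min\{tL_k(\xi|\theta),L_k(\xi|\theta')\}\,d\xi=\E_\theta\min\{t,\br_k\},
\qquad b(t)\triangleq\min_kb_k(t),\qquad t>0.
\end{equation}
Thus $b_k(t)$ is the least cost that agent $k$ can achieve from one observation, if errors under $\theta$ and $\theta'$ cost $t$ and $1$. For $u\in\mathbb R$, let $\kappa(u)$ be the smallest $k$ with $b_k(e^u)=b(e^u)$. We assign the evidence level $u$ to this agent, and define
\begin{equation}\label{eq:layers}
g_k(x)\triangleq\int_0^x\ind\{\kappa(u)=k\}\,du,\qquad \bT_i\triangleq\sum_kg_k(\bx_{k,i}).
\end{equation}
\emph{Layered geometric averaging} (LGA) is the rule
\begin{equation}\label{eq:lga}
\blambda_i^{\theta\theta'}=\blambda_{i-1}^{\theta\theta'}+\bT_i^{\theta\theta'},\qquad
\bmu_i(\theta)\propto\exp\Big\{-\max_{\theta'}\blambda_i^{\theta\theta'}\Big\}\qquad\text{(LGA)},
\end{equation}
with $\blambda_0^{\theta\theta'}=\blambda_i^{\theta\theta}=0$. It selects the smallest $\theta$ that maximizes $\bmu_i$. If the indicator in \eqref{eq:layers} is replaced by the constant $\pi_k$, then \eqref{eq:lga} is exactly GA. The agents need to disclose their risk curves once, before any data arrive. After that, their messages are the usual beliefs.

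To state the performance of LGA, we regard the envelope as the risk curve of a fictitious agent. Like each $b_k$, the function $b$ is concave and nondecreasing, with $b(t)/t\to1$ as $t\to0$ and $b(t)\to1$ as $t\to\infty$. Its right derivative $b'$ therefore decreases from $1$ to $0$. Define two laws for a real variable $\bz$ by
\begin{equation}
Q(\bz>u)\triangleq b'(e^u),\qquad Q'(dz)\triangleq e^zQ(dz).
\end{equation}
Then $\E_Q\min\{t,e^{\bz}\}=b(t)$ and $\E_Qe^{\bz}=1$. So $Q'$ is a probability law, and $\bz$ is the log-likelihood ratio of the pair $(Q,Q')$. This pair is the Blackwell supremum of the agents. With $\bS_i=\bz_1+\dots+\bz_i$, the least sum of its two error probabilities after $i$ samples is
\begin{equation}\label{eq:beta}
\beta_i\triangleq\E_Q\min\{1,e^{\bS_i}\}=\Pr_Q(\bS_i>0)+\Pr_{Q'}(\bS_i\le0).
\end{equation}
For $0<s<1$, the identity $r^s=s(1-s)\int_0^\infty t^{s-2}\min\{t,r\}\,dt$ gives
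\begin{equation}\label{eq:m}
m(s)\triangleq\E_Qe^{s\bz}=s(1-s)\int_0^\infty t^{s-2}\min_kb_k(t)\,dt.
\end{equation}
Since $b(1)<1$, the variable $\bz$ is not constant. Hence $m$ is strictly convex with $m(0)=m(1)=1$, and it has a unique minimizer in $(0,1)$. We set
\begin{equation}
C^{\theta\theta'}\triangleq-\log\min_{0<s<1}m(s),\qquad \Eopt\triangleq\min_{\theta\ne\theta'}C^{\theta\theta'}.
\end{equation}
Reversing the pair replaces $b_k(t)$ by $tb_k(1/t)$, and so $\kappa(u)$ by $\kappa(-u)$. It follows that $\bT^{\theta'\theta}=-\bT^{\theta\theta'}$ and that $Q$ is replaced by the law of $-\bz$ under $Q'$. The numbers $\beta_i$ and $C$ are unchanged.

The key fact is that no dependence can make $\bT$ more misleading than $\bz$.

\begin{lemma}[\textbf{Domination under every coupling}]\label{lem:dom}
For every $P\in\cC(\theta)$, $a\in\mathbb R$ and $s\in(0,1)$,
\begin{equation}
\E_P(\bT-a)_+\le\E_Q(\bz-a)_+\qquad\text{and}\qquad\E_Pe^{s\bT}\le m(s).
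\end{equation}
\end{lemma}
\begin{proof}
For all but countably many $u$, the concave functions $b,b_1,\dots,b_K$ are all differentiable at $e^u$. The nonnegative function $b_{\kappa(u)}-b$ vanishes at that point, so its derivative vanishes too. As $b_k'(t)=P(\br_k>t)$, this means that
\begin{equation}\label{eq:tails}
P(\bx_{\kappa(u)}>u)=Q(\bz>u).
\end{equation}
By \eqref{eq:layers},
\begin{equation}\label{eq:cake}
\bT-a=\int_{-\infty}^\infty\big(\ind\{\bx_{\kappa(u)}>u\}-\ind\{u<a\}\big)\,du\le\int_a^\infty\ind\{\bx_{\kappa(u)}>u\}\,du.
\end{equation}
The right side is nonnegative, and by \eqref{eq:tails} its mean is $\E_Q(\bz-a)_+$. This proves the first inequality. The second follows from $e^{sy}=s^2\int e^{sa}(y-a)_+\,da$.
\end{proof}

The step \eqref{eq:cake} is a form of the comonotone bound used in actuarial science \cite{dhaene}. The layers are chosen so that this bound equals the log-likelihood ratio of the fictitious agent in law, under both hypotheses at once.

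\begin{theorem}[\textbf{Minimax fusion}]\label{thm:main}
Under Assumption~\ref{as:main}, the following hold.
\begin{itemize}
\item[(a)] For every $i$, $\ p_i^\star\ge\frac1H\max_{\theta<\theta'}\beta_i^{\theta\theta'}$. If $H=2$, this is an equality.
\item[(b)] For every $i$, $\ p_i(\textup{LGA})\le\frac2H\sum_{\theta<\theta'}\exp\{-iC^{\theta\theta'}\}$.
\item[(c)] As $i\to\infty$, $\ p_i(\textup{LGA})\le\frac{1+o(1)}H\sum_{\theta<\theta'}\beta_i^{\theta\theta'}$, and $\beta_i^{\theta\theta'}\asymp\exp\{-iC^{\theta\theta'}\}/\sqrt i$.
\end{itemize}
Consequently, $\max_\delta\cE(\delta)=\cE(\textup{LGA})=\Eopt$. If $N$ unordered pairs attain the minimum that defines $\Eopt$, then
\begin{equation}
\limsup_{i\to\infty}\frac{p_i(\textup{LGA})}{p_i^\star}\le N.
\end{equation}
In particular, the ratio tends to one if the hardest pair is unique, as it always is for $H=2$.
\end{theorem}
\begin{proof}[Proof Sketch]
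Appendix~\ref{app:main} contains the details. All observations can be generated as noisy versions of $\bz$, which gives the lower bound. A recursion on the false-alarm level shows that it is attained when $H=2$. Part (b) is a Chernoff bound based on Lemma~\ref{lem:dom}. For (c), the only couplings that matter are those that nearly attain equality in Lemma~\ref{lem:dom}. Under them, the law of $\bT$ is close to $Q$, and a Fourier estimate recovers the exact constant.
\end{proof}

\begin{remark}
The bound (b) persists if the coupling changes at each step in response to the past, since Lemma~\ref{lem:dom} applies conditionally. Also, $m(s)\ge b(1)$ gives $C\le\max_k\log(1/b_k(1))$. Adding agents of bounded individual accuracy therefore cannot raise the exponent indefinitely. \qed
\end{remark}

Because $\bT$ is a sum of local terms, the server can be removed. We use the diffusion recursion with the Perron scaling that is known to be optimal in exponent for independent agents \cite{huangwang}.

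\begin{corollary}[\textbf{Decentralized networks}]\label{cor:net}
Let $A=[a_{\ell k}]$ be a primitive left-stochastic matrix with Perron vector $v$, normalized to sum to one. Suppose that all log-likelihood ratios have finite exponential moments of every order. Let agent $k$ decide as in \eqref{eq:lga} from the statistics
\begin{equation}
\blambda_{k,i}=\sum_\ell a_{\ell k}\big(\blambda_{\ell,i-1}+g_\ell(\bx_{\ell,i})/v_\ell\big),\qquad\blambda_{k,0}=0.
\end{equation}
Then every agent has worst-case error probability $O(e^{-i\Eopt})$.
\end{corollary}

The minimax formulation also restores the optimality of thresholds, which fails for a known dependent law \cite{willett}.

\begin{corollary}[\textbf{Hard decisions}]\label{cor:quant}
Let $H=2$ and let every $\bx_k$ be atomless. Suppose that agent $k$ may only send $q_k(\bxi_{k,i})$, where $q_k$ is a fixed deterministic map with $D_k$ values. For any such maps, there are quantizers whose cells are at most $D_k$ intervals of $\bx_k$ and whose minimax error probability is no larger at any time.
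\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Optimal Fusion without the Model}

Now suppose that the risk curves are not disclosed. We call a strategy \emph{model-free} if it maps the history of the ratios \eqref{eq:ratios} to decisions in the same way for all models. It may use unlimited memory and randomness, and it may try to learn the model from the messages. Following the competitive minimax approach of \cite{feder}, we ask what fraction of a benchmark exponent such a strategy can guarantee.

One benchmark is $\Eopt$. The other comes from the best single agent for each pair:
\begin{equation}
m_k(s)\triangleq\E_\theta\br_k^s,\qquad C_k^{\theta\theta'}\triangleq-\log\min_{0<s<1}m_k(s),\qquad
\Ebest\triangleq\min_{\theta\ne\theta'}\max_kC_k^{\theta\theta'}.
\end{equation}
Under the independent coupling, Jensen's inequality gives $\E\min\{t,\prod_\ell\br_\ell\}\le b_k(t)$ for every $k$. Integrating as in \eqref{eq:m}, we obtain
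\begin{equation}\label{eq:sandwich}
\prod_km_k(s)\le m(s)\le\min_km_k(s),\qquad\text{and hence}\qquad\Ebest\le\Eopt\le K\Ebest.
\end{equation}

The rule that attains the best guarantees is arithmetic. \emph{Self-tuned arithmetic averaging} (SAA) measures the evidence against $\theta$ by
\begin{equation}
\bV_i(\theta)\triangleq\max_{\theta'\ne\theta}\max_w\prod_{j=1}^i\Big(w_0+\sum_{k=1}^Kw_k\br_{k,j}^{\theta\theta'}\Big),
\qquad\bmu_i(\theta)\propto\frac1{\bV_i(\theta)}\qquad\text{(SAA)},
\end{equation}
and selects a maximizer of $\bmu_i$. Here $w$ ranges over probability vectors on $\{0,\dots,K\}$. The inner maximum is the wealth of the best constant portfolio in hindsight \cite{cover}. Portfolio wealth is an established test statistic \cite{orabona}, and averages of likelihood ratios are known to remain valid evidence under any dependence \cite{vovk}. Our contribution is the following pair of sharp constants.

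\begin{theorem}[\textbf{The price of not knowing the model}]\label{thm:free}\leavevmode
\begin{itemize}
\item[(a)] There is an absolute constant $c_0$ such that, for all $K$ and $H$ and every model satisfying Assumption~\ref{as:main},
\begin{equation}
\cE(\textup{SAA})\ge\frac12\,\Ebest\qquad\text{and}\qquad\cE(\textup{SAA})\ge\frac{4}{K+c_0\sqrt K}\,\Eopt.
\end{equation}
\item[(b)] Let $H=2$, $K\ge2$ and $\epsilon>0$. For every model-free strategy $\delta$, there is a finite-alphabet model with $\cE(\delta)\le(\frac12+\epsilon)\Ebest$, and there is one with $\cE(\delta)\le\frac{4+\epsilon}K\Eopt$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
Appendix~\ref{app:free} contains the details. For the second bound in (a), we split the integral \eqref{eq:m}. Likelihood ratios far from one contribute no factor $K$, because the envelope uses only one agent at each level. Those close to one are controlled in mean square by the optimality conditions for $w$. For (b), we build two models that can produce the same messages under opposite hypotheses. To obtain $4/K$, we let the $K$ agents carry their information at widely separated levels.
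\end{proof}

The same construction locates the two standard rules. The proof is in Appendix~\ref{app:standard}.

\begin{proposition}[\textbf{Guarantees of AA and GA}]\label{prop:standard}\leavevmode
\begin{itemize}
\item[(a)] With uniform weights, $\cE(\textup{GA})\ge\Eopt/K$ for every model.
\item[(b)] For any fixed weights and $K\ge3$, the infimum over models of $\cE(\textup{GA})/\Ebest$ is at most $1/K$, and that of $\cE(\textup{AA})/\Ebest$ is zero.
\item[(c)] For every $K$ and $\epsilon>0$, there is a model on which AA and GA have exponent at most $\frac{4+\epsilon}K\Eopt$ for all choices of weights.
\end{itemize}
\end{proposition}

Part (c) shows that tuning the weights to the model is no substitute for layering. Table~\ref{tab:main} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Strategy & Fraction of $\Ebest$ & Fraction of $\Eopt$\\
\hline
AA, any fixed weights & $0$ & $0$\\
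GA, best fixed weights & $1/K$ & $1/K$\\
SAA, and the limit for all model-free strategies & $1/2$ & $(4+o(1))/K$\\
LGA & $1$ & $1$\\
\hline
\end{tabular}
\caption{Largest fraction of each benchmark that is guaranteed over all models, for $K\ge3$. The $o(1)$ term refers to $K\to\infty$.}
\label{tab:main}
\end{table}

\section{Numerical Results}

We evaluate the formulas on Example~\ref{ex:sensors}, with nine sensors of the first kind and one of the second. Let $\theta$ be the idle state. The two kinds have risk curves $\min\{t,\,0.5+0.01t,\,1\}$ and $\min\{t,\,0.01+0.5t,\,1\}$, which cross at $t=1$. The layered statistic is
\begin{equation}
\bT=\max\{\bx_1,0\}+\min\{\bx_{10},0\}.
\end{equation}
It counts the alarms of one sensor of the first kind and the silences of the sensor of the second kind. Under $Q$, the variable $\bz$ takes the values $\log50$, $0$ and $-\log50$ with probabilities $0.01$, $0.49$ and $0.5$. Hence
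\begin{equation}
\Eopt=-\log\big(0.49+2\sqrt{0.005}\big)\approx0.460,
\end{equation}
whereas each sensor alone has exponent about $0.273$. For uniform GA, the comonotone coupling maximizes all exponential moments \cite{dhaene}, and Cram\'er's theorem gives a worst-case exponent of about $0.299$. In this small example, GA with tuned weights can match LGA. By Proposition~\ref{prop:standard}(c), it cannot do so in general.

\section{Conclusion}

When the dependence among the agents is unknown, the right average depends on what the server knows. Given the risk curves, a layered geometric average attains the minimax exponent, and collecting the raw data would not improve it. Without them, a self-tuned arithmetic average attains the best possible constants. These are worst-case statements, and uniform GA remains optimal for agents known to be independent. Two refinements are left open: the exact prefactor of $p_i^\star$ when several pairs of hypotheses are equally hard, and the exact model-free fraction of $\Eopt$ for a fixed $K\ge3$.

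\appendix

\section{Proof of Theorem 1}\label{app:main}

\subsection{Proof of (a)}

\emph{Lower bound.} Fix $(\theta,\theta')$. Strassen's theorem \cite{strassen} states the following: if integrable variables $\bm X$ and $\bY$ have equal means and $\E\min\{t,\bY\}\le\E\min\{t,\bm X\}$ for all $t$, then they can be coupled so that $\E[\bY|\bm X]=\bm X$. Since $b\le b_k$, this applies to $\br_k$ and $e^{\bz}$. Draw $\bxi_k\sim L_k(\cdot|\theta)$, and then draw $\bz$ from its conditional law given $\br_k$. Then $\bz\sim Q$ and $\E[e^{\bz}|\bxi_k]=\br_k$.

Let $N_k(\cdot|z)$ be the conditional law of $\bxi_k$ given $\bz=z$. This kernel maps $Q$ to $L_k(\cdot|\theta)$. It also maps $Q'$ to $L_k(\cdot|\theta')$, because
\begin{equation}
\int N_k(B|z)\,Q'(dz)=\E\big[e^{\bz}\ind\{\bxi_k\in B\}\big]=\E\big[\br_k\ind\{\bxi_k\in B\}\big].
\end{equation}
The product kernel $\prod_kN_k(\cdot|z)$ therefore maps $(Q,Q')$ to a pair $(P,P')\in\cC(\theta)\times\cC(\theta')$. Any strategy, composed with this kernel, gives a randomized test between $Q$ and $Q'$. Hence $\Pr_P(\hth_i\ne\theta)+\Pr_{P'}(\hth_i\ne\theta')\ge\beta_i$.

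\medskip\noindent
\emph{Equality for $H=2$.} There are finitely many curves. So for every $u$, some $b_k$ agrees with $b$ at $e^u$ in both value and right derivative. Let $k^+(u)$ be the first such index, and define $k^-(u)$ in the same way with left derivatives. For $\gamma\in[0,1]$, set
\begin{equation}
\chi_{u,\gamma}(\bxi)\triangleq(1-\gamma)\ind\{\bx_{k^+(u)}>u\}+\gamma\ind\{\bx_{k^-(u)}\ge u\}.
\end{equation}
The right and left derivatives of $b_k$ at $t$ are $\Pr_\theta(\br_k>t)$ and $\Pr_\theta(\br_k\ge t)$, and
\begin{equation}
b_k(t)=t\,\Pr_\theta(\br_k>t)+\Pr_{\theta'}(\br_k\le t)=t\,\Pr_\theta(\br_k\ge t)+\Pr_{\theta'}(\br_k<t).
\end{equation}
The same relations hold for $b$, $Q$ and $Q'$. Consequently, under any $P\in\cC(\theta)$ and $P'\in\cC(\theta')$, the means of $\chi_{u,\gamma}$ equal those of $(1-\gamma)\ind\{\bz>u\}+\gamma\ind\{\bz\ge u\}$ under $Q$ and $Q'$, respectively.

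Let $\rho_i(\alpha)$ be the largest power of a level-$\alpha$ test of $Q$ against $Q'$ with $i$ samples. We construct jointly measurable tests $\phi_i(\alpha;\xi_1,\dots,\xi_i)\in[0,1]$ such that
\begin{equation}\label{eq:induction}
\E_P\phi_i=\alpha\quad\text{and}\quad\E_{P'}\phi_i\ge\rho_i(\alpha)\qquad\text{for all }P\in\cC(\theta),\ P'\in\cC(\theta').
\end{equation}
If $i=0$ or $\alpha\in\{0,1\}$, take $\phi_i=\alpha$. Otherwise, write the Neyman--Pearson test as $(1-\gamma)\ind\{\bS_i>c\}+\gamma\ind\{\bS_i\ge c\}$, with $c$ and $\gamma$ measurable in $\alpha$. Using an auxiliary copy of $\bS_{i-1}$, define
\begin{equation}
\widetilde\alpha(\xi)\triangleq\E_Q\,\chi_{c-\bS_{i-1},\gamma}(\xi),\qquad
\phi_i(\alpha;\xi_1,\dots,\xi_i)\triangleq\phi_{i-1}(\widetilde\alpha(\xi_1);\xi_2,\dots,\xi_i).
\end{equation}
By induction and Fubini's theorem, $\E_P\phi_i=\E_P\widetilde\alpha(\bxi_1)=\alpha$. For fixed $\xi$, the quantity $\chi_{c-\bS_{i-1},\gamma}(\xi)$ is a test of level $\widetilde\alpha(\xi)$ based on $i-1$ samples of $\bz$. Therefore
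\begin{equation}
\E_{P'}\phi_i\ge\E_{P'}\rho_{i-1}(\widetilde\alpha(\bxi_1))\ge\E_{P'}\E_{Q'}\,\chi_{c-\bS_{i-1},\gamma}(\bxi_1)=\rho_i(\alpha).
\end{equation}
This proves \eqref{eq:induction}. Since $\min_\alpha\{\alpha+1-\rho_i(\alpha)\}=\beta_i$, we get $p_i^\star=\beta_i/2$. Identifiability was not used in this part.

\subsection{Proof of (b)}

The maximum in \eqref{eq:lga} is always nonnegative. By antisymmetry, LGA selects $\theta$ whenever $\blambda_i^{\theta\theta'}\le0$ for all $\theta'>\theta$ and $\blambda_i^{\theta\theta'}<0$ for all $\theta'<\theta$. Thus
\begin{equation}\label{eq:union}
Hp_i(\textup{LGA})\le\sum_{\theta<\theta'}\Big[\sup_{P\in\cC(\theta)}\Pr_P(\blambda_i^{\theta\theta'}>0)+\sup_{P\in\cC(\theta')}\Pr_P(\blambda_i^{\theta'\theta}\ge0)\Big].
\end{equation}
By Markov's inequality and Lemma~\ref{lem:dom}, each supremum is at most $\exp\{-iC^{\theta\theta'}\}$.

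\subsection{Proof of (c)}

Fix an ordered pair. Let $s$ minimize $m$, put $M=m(s)=e^{-C}$, and let $I$ be $(0,\infty)$ or $[0,\infty)$. In view of \eqref{eq:beta}, \eqref{eq:union} and the symmetry under reversal, it suffices to show that
\begin{equation}\label{eq:goal}
\sup_{P\in\cC(\theta)}\Pr_P(\blambda_i\in I)\le(1+o(1))\Pr_Q(\bS_i\in I)\qquad\text{and}\qquad\Pr_Q(\bS_i\in I)\asymp\frac{M^i}{\sqrt i}.
\end{equation}
We use the change of measure of Bahadur and Ranga Rao \cite{bahadur}, and make the upper bound uniform over couplings.

\medskip\noindent
\emph{Step 1: the fictitious agent.} The law $\nu(dy)=e^{sy}Q(dy)/M$ has mean zero and variance $\sigma^2\in(0,\infty)$, since $s$ is an interior minimizer. Writing $\nu^{*i}$ for its $i$-fold convolution, we have
\begin{equation}\label{eq:tilt}
\Pr_Q(\bS_i\in I)=M^i\int_Ie^{-sy}\,\nu^{*i}(dy).
\end{equation}
Put $n_i=\sigma\sqrt{2\pi i}$. The local limit theorems \cite[Sec.~3.5]{durrett} cover two cases.
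\begin{itemize}
\item If $\nu$ is nonlattice, then $n_i\nu^{*i}(J)$ tends to the length of $J$ for every bounded interval $J$. In this case, set $G_i=1/s$.
\item If $\nu$ is carried by $a+d\mathbb Z$ with $d$ maximal, then $n_i\nu^{*i}(\{y\})-de^{-y^2/(2i\sigma^2)}\to0$ uniformly over $y\in ia+d\mathbb Z$. In this case, set $G_i=d\sum_{y\in I\cap(ia+d\mathbb Z)}e^{-sy}$.
\end{itemize}
In both cases $G_i\asymp1$. Restricting the integral to a large bounded interval gives
\begin{equation}\label{eq:lower}
n_i\int_Ie^{-sy}\,\nu^{*i}(dy)\ge G_i-o(1).
\end{equation}

\noindent
\emph{Step 2: a stable upper bound.} Let $\nu_i$ be any probability laws that converge weakly to $\nu$. In the lattice case, assume also that they are carried by $a+d\mathbb Z$. We claim that
\begin{equation}\label{eq:upper}
n_i\int_Ie^{-sy}\,\nu_i^{*i}(dy)\le G_i+o(1).
\end{equation}
Let $\widehat\nu_i$ be the characteristic function of $\nu_i$, and let $\bY_i$ be the difference of two independent samples from $\nu_i$. Fix $\epsilon\in(0,1)$. By weak convergence, there is a $B$ such that $\E[\bY_i^2\ind\{|\bY_i|<B\}]\ge2(1-\epsilon)\sigma^2$ for large $i$. Choose $\omega_0>0$ so that $1-\cos(\omega y)\ge(1-\epsilon)\omega^2y^2/2$ whenever $|\omega|\le\omega_0$ and $|y|<B$. Then
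\begin{equation}
|\widehat\nu_i(\omega)|^2=\E\cos(\omega\bY_i)\le\exp\{-(1-\epsilon)^2\sigma^2\omega^2\},\qquad|\omega|\le\omega_0.
\end{equation}
Let $\Omega=\pi/d$ in the lattice case, and let $\Omega>0$ be arbitrary otherwise. We have $|\widehat\nu(\omega)|<1$ for $0<|\omega|\le\Omega$, and $\widehat\nu_i\to\widehat\nu$ uniformly on compact sets. So $|\widehat\nu_i|^i$ is exponentially small on $\omega_0\le|\omega|\le\Omega$. Integrating and letting $\epsilon\to0$ yields
\begin{equation}\label{eq:fourier}
\limsup_{i\to\infty}\frac{n_i}{2\pi}\int_{-\Omega}^{\Omega}|\widehat\nu_i(\omega)|^i\,d\omega\le1.
\end{equation}
In the lattice case, Fourier inversion now gives $n_i\sup_y\nu_i^{*i}(\{y\})\le d+o(1)$, and \eqref{eq:upper} follows.

In the nonlattice case, fix $h,\epsilon>0$. There is a continuous function $F$ that dominates the indicator of $[0,h]$, has $\int F\le h+\epsilon$, and has a Fourier transform of compact support (Selberg's majorant \cite{vaaler}). This transform is bounded by $h+\epsilon$. Applying inversion to the translates of $F$, using \eqref{eq:fourier}, and letting $\epsilon\to0$, we get $n_i\sup_y\nu_i^{*i}([y,y+h])\le h+o(1)$. The left side of \eqref{eq:upper} is then at most $(h+o(1))/(1-e^{-sh})$. Letting $h\to0$ proves the claim.

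Taking $\nu_i=\nu$ and using \eqref{eq:tilt} and \eqref{eq:lower}, we find $\Pr_Q(\bS_i\in I)=(1+o(1))M^iG_i/n_i$. This is the second statement in \eqref{eq:goal}.

\medskip\noindent
\emph{Step 3: the lattice is preserved.} Suppose that $Q$ is carried by $a+d\mathbb Z$. Let $J$ be the open interval between two consecutive lattice points. On $\{e^u:u\in J\}$, the function $b$ is affine, so each $b_k-b$ is concave and nonnegative. Such a function vanishes either everywhere or nowhere on an open interval. Hence $\kappa$ takes a single value $k$ on $J$. Moreover, $b_k$ is affine there, so $P(\bx_k\in J)=0$ for every $P\in\cC(\theta)$. Almost surely, then, the first integrand in \eqref{eq:cake} is a constant integer on every such $J$. It follows that $\bT\in a+d\mathbb Z$ almost surely, under every coupling.

\medskip\noindent
\emph{Step 4: the worst couplings.} Suppose that the first statement in \eqref{eq:goal} fails. Then there are $\epsilon>0$ and couplings $P_i$ with $\Pr_{P_i}(\blambda_i\in I)\ge(1+\epsilon)\Pr_Q(\bS_i\in I)$ along a subsequence, to which we restrict all limits below. Put $M_i=\E_{P_i}e^{s\bT}\le M$. Since $\Pr_{P_i}(\blambda_i\in I)\le M_i^i$, we must have $M_i\to M$.

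By Lemma~\ref{lem:dom}, the $1$-Lipschitz function $f_i(u)=\E_Q(\bz-u)_+-\E_{P_i}(\bT-u)_+$ is nonnegative. It also satisfies
\begin{equation}
s^2\int e^{su}f_i(u)\,du=M-M_i\to0,
\end{equation}
so $f_i\to0$ pointwise. When convex functions converge pointwise, their right derivatives converge wherever the limit is differentiable. Thus $P_i(\bT>u)\to Q(\bz>u)$ whenever $u$ is not an atom of $Q$, and the law of $\bT$ under $P_i$ converges weakly to $Q$.

The probability laws $\nu_i(dy)=e^{sy}P_i(\bT\in dy)/M_i$ then converge vaguely, and hence weakly, to $\nu$. By Step 3, they satisfy the conditions of Step 2. We conclude that
\begin{equation}
\Pr_{P_i}(\blambda_i\in I)=M_i^i\int_Ie^{-sy}\,\nu_i^{*i}(dy)\le(1+o(1))\frac{M^iG_i}{n_i}=(1+o(1))\Pr_Q(\bS_i\in I),
\end{equation}
which is a contradiction. \qed

\section{Proofs of Corollaries 1 and 2}\label{app:cor}

\emph{Corollary~\ref{cor:net}.} Unrolling the recursion gives
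\begin{equation}
\blambda_{k,i}=\sum_{n=1}^i\sum_\ell\frac{[A^n]_{\ell k}}{v_\ell}\,g_\ell(\bx_{\ell,i-n+1}).
\end{equation}
The numbers $\epsilon_n=\max_\ell|[A^n]_{\ell k}/v_\ell-1|$ decay geometrically. Let $\bar\epsilon$ be the largest of them, and put $\bU=\sum_\ell|\bx_\ell|$. The $n$th summand is at most $\bT+\epsilon_n\bU$, evaluated at time $i-n+1$. Since $\bT\le\bU$, Lemma~\ref{lem:dom} gives
\begin{equation}
\E_Pe^{s(\bT+\epsilon_n\bU)}\le m(s)+\epsilon_n\E_P\big[\bU e^{(1+\bar\epsilon)\bU}\big].
\end{equation}
By H\"older's inequality, the last expectation is bounded uniformly over couplings. The summands are independent and $\sum_n\epsilon_n<\infty$, so $\sup_P\E_Pe^{s\blambda_{k,i}}=O(m(s)^i)$. The statistics are antisymmetric in the pair, so \eqref{eq:union} applies and completes the proof. \qed

\medskip\noindent
\emph{Corollary~\ref{cor:quant}.} Every coupling of the messages arises from a coupling of the observations: draw each observation from its conditional law given its message. By Theorem~\ref{thm:main}(a), the minimax error is therefore $\beta_i/2$, computed from the risk curves of the messages. Lowering the envelope cannot increase $\beta_i$. To see this, note that $\E_Q\min\{1,ce^{\bz}\}=c\,b(1/c)$, and replace the $i$ samples one at a time.

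Now order the cells of $q_k$ by decreasing likelihood ratio, and let $B_d$ be the union of the first $d$ cells. The risk curve of the message is
\begin{equation}
\min_{0\le d\le D_k}\big\{t\,\Pr_\theta(B_d)+1-\Pr_{\theta'}(B_d)\big\}.
\end{equation}
As $\bx_k$ is atomless, there are nested sets $\{\bx_k>u_d\}$ with the same probabilities under $\theta$ as the sets $B_d$. By the Neyman--Pearson lemma, their probabilities under $\theta'$ are at least as large. The quantizer with thresholds $u_d$ thus has a risk curve that is nowhere larger. \qed

\section{Proof of Theorem 2}\label{app:free}

\subsection{Proof of (a)}

Fix $(\theta,\theta')$ and $P\in\cC(\theta)$. All expectations are under $P$. Put $\br_0=1$ and
\begin{equation}
\bA_w\triangleq\sum_{k=0}^K\frac{w_k}{\br_k},\qquad
\Gamma\triangleq\sup_{w,\ 0<s\le1}\Big\{-\frac1{1+s}\log\E\bA_w^{-s}\Big\}.
\end{equation}

\noindent
\emph{Step 1: the error of SAA.} As in \cite{cover}, expand $\prod_j\sum_{k=0}^Kw_k\br_{k,j}$ and group the index sequences $(k_1,\dots,k_i)$ by type. Each type contributes a multinomial probability, which is at most one, times an average of products $\prod_j\br_{k_j,j}$. This average does not depend on $w$ and has mean one. There are at most $(i+1)^K$ types, so $\E\bV_i(\theta)\le H(i+1)^K$.

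If SAA selects $\theta'$, then $\bV_i(\theta)\ge\bV_i(\theta')\ge\prod_j\bA_{w,j}$ for every $w$. So for any $\gamma$, either $\bV_i(\theta)\ge e^{i\gamma}$ or $\prod_j\bA_{w,j}\le e^{i\gamma}$. Markov's inequality gives
\begin{equation}
\Pr_P(\hth_i=\theta')\le H(i+1)^Ke^{-i\gamma}+\big(e^{s\gamma}\E\bA_w^{-s}\big)^i.
\end{equation}
Choosing $\gamma=-\frac1{1+s}\log\E\bA_w^{-s}$ and optimizing over $w$ and $s$, we obtain
\begin{equation}
\Pr_P(\hth_i=\theta')\le\big(H(i+1)^K+1\big)e^{-i\Gamma}.
\end{equation}
It remains to bound $\Gamma$ from below, uniformly in $P$. Putting all the weight on agent $k$ shows that
\begin{equation}\label{eq:half}
C_k\le2\Gamma\qquad\text{for all }k.
\end{equation}
This proves the first claim. For the second, we show that $C\le(K/4+O(\sqrt K))\Gamma$.

\medskip\noindent
\emph{Step 2: optimality conditions.} By convexity, $1/\bA_w\le\sum_{k=0}^K\br_k$. Hence $w\mapsto\E[1/\bA_w]$ is continuous and attains a minimum $J\in(0,1]$, and $-\log J\le2\Gamma$. Let $\bA$ denote $\bA_w$ at a minimizer. For $k\in\{0,\dots,K\}$, put $\bA^\epsilon=(1-\epsilon)\bA+\epsilon/\br_k$. The inequality $\E[1/\bA]\le\E[1/\bA^\epsilon]$ rearranges to
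\begin{equation}
\E\frac1{\br_k\bA\bA^\epsilon}\le\E\frac1{\bA^\epsilon}.
\end{equation}
Letting $\epsilon\to0$, Fatou's lemma gives $\E[1/(\br_k\bA^2)]\le J$. Define
\begin{equation}
\bY\triangleq\frac1{\bA\sqrt J},\qquad\bW_k\triangleq\sqrt{\br_k}-\frac{\bY}{\sqrt{\br_k}},\qquad k=0,\dots,K.
\end{equation}
We have $\E\br_k=1$, $\E\bY=\sqrt J$ and $\E[\bY^2/\br_k]\le1$. Therefore
\begin{equation}\label{eq:W}
\E\bW_k^2\le2(1-\sqrt J)\le2\Gamma,\qquad\text{and also}\qquad\br_k-1=\sqrt{\br_k}\,\bW_k-\bW_0.
\end{equation}

\noindent
\emph{Step 3: ratios close to one.} Put $\eta=K^{-1/2}$. Let $\br^+$ and $\br^-$ be the largest and smallest elements of $\{1\}\cup\{\br_k:|\bx_k|\le\eta\}$. If both differ from one, they come from different agents. By the identity in \eqref{eq:W},
\begin{equation}
\sqrt{(\br^+-1)^2+(\br^--1)^2}\le e^{\eta/2}\Big(\sum_{k=1}^K\bW_k^2\Big)^{1/2}+\sqrt2\,|\bW_0|.
\end{equation}
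Minkowski's inequality then gives
\begin{equation}\label{eq:small}
\E\big[(\br^+-1)^2+(\br^--1)^2\big]\le2\Gamma\big(e^{\eta/2}\sqrt K+\sqrt2\big)^2.
\end{equation}

\noindent
\emph{Step 4: the envelope.} Define $h_t(r)=(r-t)_+$ for $t\ge1$, and $h_t(r)=(t-r)_+$ for $t<1$. Then $\min\{1,t\}-b_k(t)=\E h_t(\br_k)$, so \eqref{eq:m} becomes
\begin{equation}\label{eq:deficit}
1-m(s)=s(1-s)\int_0^\infty t^{s-2}\max_k\E h_t(\br_k)\,dt.
\end{equation}
For $r=e^x\ne1$, we have
\begin{equation}
h_t(r)\le\min\{1,t\}\,|r-1|=\min\{1,t\}\,(\sqrt r-1)^2\coth(|x|/4).
\end{equation}
By \eqref{eq:half}, $\E(\sqrt{\br_k}-1)^2=2(1-m_k(1/2))\le2C_k\le4\Gamma$. Splitting according to whether $|\bx_k|>\eta$, we get for every $k$
\begin{equation}
\E h_t(\br_k)\le4\Gamma\coth(\eta/4)\min\{1,t\}+\E\big[h_t(\br^+)+h_t(\br^-)\big].
\end{equation}
Against the weight $s(1-s)t^{s-2}$, the function $\min\{1,t\}$ integrates to one. If $|\log r|\le\eta$, then $h_t(r)$ integrates to at most $e^{2\eta}(r-1)^2/8$. Put $y=1-e^{-C}$. Applying \eqref{eq:deficit} at the minimizer of $m$, together with \eqref{eq:small}, yields
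\begin{equation}\label{eq:y}
y\le\Big[4\coth(\eta/4)+\tfrac14e^{2\eta}\big(e^{\eta/2}\sqrt K+\sqrt2\big)^2\Big]\Gamma=\Big[\frac K4+O(\sqrt K)\Big]\Gamma,
\end{equation}
where the implied constant is absolute.

\medskip\noindent
\emph{Step 5: from $y$ to $C$.} Choose $k$ with $b_k(1)=b(1)$. Since $\min\{1,r\}\le r^s$, we have $b_k(1)\le1-y$. By \eqref{eq:half} and the Cauchy--Schwarz inequality,
\begin{equation}
e^{-4\Gamma}\le m_k(1/2)^2\le\E\min\{1,\br_k\}\,\E\max\{1,\br_k\}=1-(1-b_k(1))^2\le1-y^2.
\end{equation}
Thus $C=\log(1+y)-\log(1-y^2)\le y+4\Gamma$. With \eqref{eq:y}, this proves the second claim.

\subsection{Proof of (b)}\label{app:converse}

Take $(\theta,\theta')=(1,2)$. Let $\tau$ be a finitely supported law on $\mathbb R^K$ with marginals $\tau_k$. Let $c>0$ satisfy $\E_\tau e^{\bx_k}<e^c$ for all $k$. We define a model $\cM(\tau,c)$, in which agent $k$ observes either a point $x$ in the support of $\tau_k$ or one of two extra symbols. The points have likelihoods
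\begin{equation}
L_k(x|1)=e^{-c}\tau_k(x),\qquad L_k(x|2)=e^{x-c}\tau_k(x).
\end{equation}
The remaining mass is divided between the extra symbols in the proportions $(1-\zeta,\zeta)$ under hypothesis $1$ and $(\zeta,1-\zeta)$ under hypothesis $2$, where $0<\zeta<1/2$. Assumption~\ref{as:main} holds, and the log-likelihood ratio of the point $x$ is $x$.

One coupling in $\cC(1)$ draws the whole vector from $\tau$ with probability $e^{-c}$, and otherwise gives every agent an extra symbol. So any strategy based on the ratios satisfies
\begin{equation}\label{eq:trap}
p_i(\delta)\ge\tfrac12e^{-ci}\,\Pr_\tau(\hth_i=2)\qquad\text{on }\cM(\tau,c),
\end{equation}
where under $\Pr_\tau$ the strategy is fed i.i.d.\ log-likelihood vectors with law $\tau$.

Suppose also that $\E_\tau e^{-\bx_k}<e^c$ for all $k$, and let $\tau^-$ be the reflection of $\tau$ through the origin. Consider $\cM(\tau^-,c)$ with the two hypotheses exchanged. On this mirror model, $p_i(\delta)\ge\frac12e^{-ci}\Pr_\tau(\hth_i=1)$. A model-free strategy is the same map on both models. At least one of $\Pr_\tau(\hth_i=1)$ and $\Pr_\tau(\hth_i=2)$ is $1/2$ or more for infinitely many $i$. Hence
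\begin{equation}\label{eq:either}
\cE(\delta)\le c\quad\text{on at least one of the two models.}
\end{equation}

\noindent
\emph{The constant $1/2$.} If $\tau_k$ is the point mass at $-a<0$, then on $\cM(\tau,c)$ we have $m_k(s)\le e^{-c-sa}+\zeta^s+\zeta^{1-s}$. Letting $\zeta\to0$ and then $s\to1$ gives
\begin{equation}\label{eq:point}
\liminf_{\zeta\to0}C_k\ge c+a.
\end{equation}
Let $\tau$ be the point mass at $(1,-1,0,\dots,0)$, and let $c>1$. Both models then have $\Ebest\ge c+1-o(1)$ as $\zeta\to0$. The claim follows from \eqref{eq:either} by taking $c$ close to one.

\medskip\noindent
\emph{The constant $4/K$.} For $\eta\in(0,1)$, put $a_k=\eta^k$, $\gamma=a_K^2/2$ and $c=(1+\eta)\gamma$. Under $\tau$, let the coordinates be independent. Let $\bx_k$ equal $a_k$ and $-a_k$ with probability $\gamma/a_k^2$ each, and $0$ otherwise. Then
\begin{equation}
\E_\tau e^{\pm\bx_k}=1+2\gamma\,\frac{\cosh a_k-1}{a_k^2}\le1+c<e^c.
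\end{equation}
Since $\tau^-=\tau$, the two models have the same $\Eopt$. On $\cM(\tau,c)$, under hypothesis $1$,
\begin{equation}
\E h_{e^u}(\br_k)\ge e^{-c-\eta}\,\frac{\gamma}{a_k^2}\,(a_k-|u|)\qquad\text{for }|u|<a_k.
\end{equation}
In \eqref{eq:deficit}, take $s=1/2$, substitute $t=e^u$, and use agent $k$ on the range $a_{k+1}<|u|<a_k$. This gives
\begin{equation}\label{eq:scales}
\Eopt\ge1-m(1/2)\ge\frac{e^{-c-2\eta}}4\sum_{k=1}^K\frac{\gamma}{a_k^2}(a_k-a_{k+1})^2=\frac{Kc}4\cdot\frac{(1-\eta)^2e^{-c-2\eta}}{1+\eta}.
\end{equation}
The last factor tends to one as $\eta\to0$, and \eqref{eq:either} completes the proof. \qed

\section{Proof of Proposition 1}\label{app:standard}

(a) Uniform GA can select $\theta'$ instead of $\theta$ only if $\sum_{j\le i}\sum_k\bx_{k,j}\ge0$. By H\"older's inequality and \eqref{eq:sandwich}, every $P\in\cC(\theta)$ satisfies
\begin{equation}
\E_P\prod_k\br_k^{s/K}\le\prod_km_k(s)^{1/K}\le m(s)^{1/K}.
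\end{equation}
Markov's inequality and a union bound over $\theta'$ give the claim.

\medskip\noindent
(b) Choose $k$ with $\pi_k\le1/K$. For GA, let $\tau$ be the point mass with $x_k=-a$ and all other coordinates equal to $1$, where $0<a<K-1$. Then $\sum_\ell\pi_\ell x_\ell>0$, so GA always selects hypothesis $2$ under $\Pr_\tau$. By \eqref{eq:trap}, $\cE(\textup{GA})\le c$ on $\cM(\tau,c)$ for any $c>1$. By \eqref{eq:point}, the infimum of $\cE(\textup{GA})/\Ebest$ is at most $c/(c+a)$. This tends to $1/K$ as $c\to1$ and $a\to K-1$.

For AA, let $x_k=-a$ with $a>0$, let the other coordinates equal $2$, and take $c=3$. If $\bmu_{i-1}(2)\ge1/2$, then
\begin{equation}
\bmu_i(2)\ge\frac23\cdot\frac{e^2}{1+e^2}>\frac12.
\end{equation}
So AA always selects hypothesis $2$ under $\Pr_\tau$, and $\cE(\textup{AA})\le3$. By \eqref{eq:point}, $\Ebest$ can be made arbitrarily large by increasing $a$.

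\medskip\noindent
(c) Use the model in \eqref{eq:scales}. For any weights, negating all the log-likelihood ratios exchanges the two entries of the AA belief, and likewise for GA. Since $\tau^-=\tau$, we have $\Pr_\tau(\hth_i=2)=1/2$. By \eqref{eq:trap}, both exponents are at most $c$, and \eqref{eq:scales} gives the claim for small $\eta$. \qed

\end{document}
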